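# Variational Bayes can be sharply minimax when the posterior is inconsistent: deep normal-compound gamma priors in regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal-compound gamma prior writes each local variance as a product of $N$ gamma and inverse gamma layers, and its variational Bayes method gives each layer its own factor. We show that this factorization creates sparsity which the prior does not have. Consider regression with $p\ge n$ covariates, known noise variance and $s\le p^{1-\kappa}$ nonzero coefficients of arbitrary size. Assume that the restricted isometry constant of order $s\log^4p$ tends to zero. With equal shape parameters, no global shrinkage and a suitable depth $N\asymp\log p$, the maximizer of the evidence lower bound attains the minimax squared error $2s\log(p/s)$ within any factor $1+\varepsilon$. The exact posterior under the same prior has total variance at least of order $p/\sqrt N$ for every data set, so it is inconsistent when $p\gg n\sqrt{\log p}$. The same separation holds for every heavy-tailed layer whose logarithm has a smooth, positive, symmetric and log-concave density. For periodic hierarchies with unit scale we determine exactly when some depth gives the minimax rate, and we find the best constant. Separate extensions cover unknown sparsity, unknown variance with polynomially bounded signals, and computation from a pilot estimate.

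## 1. Introduction

Consider the normal linear model
$$y=X\beta^0+\xi,\qquad \xi\sim\mathcal N(0,I_n),\tag{1}$$
where $X=(x_1,\dots,x_p)$ has columns of unit length and $\beta^0$ has at most $s$ nonzero entries. On this scale, consistency means squared error $o(n)$. The minimax squared error is $(2+o(1))s\log(p/s)$ for orthogonal designs (Donoho et al., 1992) and for Gaussian designs with $s\log p=o(n)$ (Su and Candès, 2016; Guo et al., 2024).

Penalized least squares is well understood in this problem. See Foster and George (1994) and Birgé and Massart (2001) for subset selection, and Abramovich et al. (2006), Su and Candès (2016) and Ndaoud (2020) for procedures that attain the constant 2.

The Bayesian counterparts include scale mixtures of normals, such as the horseshoe (Carvalho et al., 2010), the three-parameter beta prior (Armagan et al., 2011) and the horseshoe+ (Bhadra et al., 2017). With enough shrinkage, such posteriors contract at nearly optimal rates (Song and Liang, 2023). Song (2020) obtained sharp constants for normal means. Products of many local scales appear in Griffin and Brown (2017) and in Wakayama (2026), who proves sharp minimaxity of the posterior mean under normal product priors and orthogonal designs. Alhamzawi and Mohammad (2022) introduced the normal-compound gamma (NCG) prior of arbitrary depth, together with a variational method that factorizes over its layers. Their consistency theorems concern the exact posterior and do not say what depth does to the variational method.

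Variational theory usually starts from a prior whose posterior behaves well and shows that the approximation inherits its rate (Zhang and Gao, 2020; Bai et al., 2020; Ray and Szabó, 2022). Huang et al. (2026) argue directly from the evidence lower bound (ELBO), for a calibrated spike-and-slab prior. These results do not identify the minimax constant. Zhang and Gao (2020) also give examples in which a specially chosen variational class improves on the posterior. Factorization is known to distort shrinkage posteriors (Neville et al., 2014) and to prune components in other models (Nakajima and Sugiyama, 2011; Trippe and Turner, 2018).

In this paper we compute the effect of factorizing over layers. The prior accumulates the *means* of the logarithms of the layers. The variational objective accumulates *modes*, taken after each layer has been multiplied by a $\chi^2_1$ variable. Since $\log\chi_1^2$ is skewed to the left, the second sum can be negative when the first is not. Under the conditions in the abstract, the ordinary mean-field approximation is then sharply minimax at logarithmic depth. The exact posterior cannot reach even the minimax rate below depth of order $\{p/(s\log p)\}^2$.

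Section 2 describes the prior. Section 3 treats the exact posterior and reduces the ELBO to an explicit criterion. Section 4 contains the main results and Section 5 gives examples. The proofs are in the Appendix.

## 2. Scale Mixtures of Compound Gamma Distributions

Let $\beta_j\mid z_j\sim\mathcal N(0,z_j)$ independently. Dropping the index $j$, the NCG prior of even depth $N$ is defined by the *chain*
$$z=z_1,\qquad z_k\mid z_{k+1}\sim\mathcal G(c_k,z_{k+1}),\qquad z_{N+1}=\phi,\tag{2}$$
where $\mathcal G$ is parametrized by shape and rate. By Proposition 1 of Alhamzawi and Mohammad (2022), the same law is given by the *product*
$$z=\phi\prod_{k=1}^Nz_k,\tag{3}$$
with independent $z_k\sim\mathcal G(c_k,1)$ for odd $k$ and $z_k\sim\mathcal{IG}(c_k,1)$ for even $k$.

We allow more general factors in (3). A *layer* is a positive random variable whose logarithm has density $e^{-U}$, with $U$ convex and continuously differentiable on $\mathbb R$. It is *heavy* if $\sup U'<\infty$. Gamma variables are layers, and inverse gamma variables are heavy layers. Throughout, the laws of the layers come from a fixed finite list, and at least one layer in the product is heavy. Both $N$ and $\phi$ may depend on $n,p,s$.

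**Proposition 1.** *For a layer $z$ and an independent standard normal $Z$, let $f$ be the density of $\log(zZ^2)$, and put $t(x)=-(\log f)'(x)$. Then $t'>0$ and $-1/2<t\le\sup U'$. If $x(t)$ is the inverse function, then*
$$g(t)=x(t)-\log(1+2t)$$
*is smooth, $g'>0$, and $g(0)$ is the mode of $f$. Under the law of $z$ tilted by $z^{-1/2}\exp\{-e^{x}/(2z)\}$, with $t=t(x)$,*
$$e^x\,\mathbb Ez^{-1}=1+2t,\qquad \mathbb EU'(\log z)=t,\qquad \mathbb Ez^{-1}=e^{-g(t)}.\tag{4}$$

For $\mathcal{IG}(b,1)$, (4) gives $g(t)=-\log(b-t)$. For $\mathcal G(a,1)$ we write $g(t)=\log H_a(t)$.

A prior is *periodic* if it consists of $L$ repetitions of a fixed block of layers. With sums taken over one block, define
$$\Delta=\sum_k\mathbb E\log z_k,\qquad \bar g=\sum_kg_k,\qquad D=-\bar g(0),\qquad I=\int_{t>0}\{-\bar g(t)\}_+\,dt .$$
If $D>0$, then $\bar g$ has a unique positive zero $t_*$ (see the proof of Proposition 3). The separation occurs under the condition
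$$\Delta\ge0,\qquad D>0,\qquad t_*\le1/2.\tag{H}$$

**Proposition 2.** *Condition (H) holds in both of the following cases.*

1. *The block is $\mathcal G(a,1),\mathcal{IG}(b,1)$ with $H_a(0)<b\le a$. One always has $H_a(0)<a$, so this includes all equal shapes $a=b$.*
2. *The block is a single heavy layer with $\log z$ symmetric about zero.*

The letters $c,C$ denote positive constants which may change between occurrences. We write $u\asymp v$ if $cv\le u\le Cv$, and $\|\cdot\|$ for the Euclidean or operator norm. "With high probability" means with probability tending to one. This phrase and the symbols $o_P,O_P$ are uniform over the vectors $\beta^0$ under consideration.

## 3. Posterior Inference and Variational Bayes

The exact posterior is the same for (2) and (3). When $\Delta\ge0$, depth makes it sparse very slowly or not at all.

**Theorem 1.** *Take a periodic prior with $\Delta\ge0$ and $\phi\ge1$. Put $\varpi=L^{-1/2}$ if $\Delta=0$, and $\varpi=1$ if $\Delta>0$. For every design with unit columns and every $y$,*
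$$\operatorname{tr}\operatorname{Cov}(\beta\mid y)\ge c\,\varpi p .$$
*If also $\varpi\lambda_{\min}(XX^T)/\log n\to\infty$, then $\|y-X\,\mathbb E(\beta\mid y)\|=o(\|y\|)$.*

In the second case the posterior mean interpolates the noise. Its squared prediction error is $(1+o_P(1))n$ whenever $\|X\beta^0\|^2=O(n)$.

The variational method maximizes the ELBO over all distributions of the form
$$q(\beta)\prod_{j=1}^p\prod_{k=1}^Nq(z_{kj}).$$
We use the product representation, as Alhamzawi and Mohammad do, unless the chain is named. For the product put $G=\sum_{k=1}^Ng_k$. For the chain with $N=2L$ and alternating shapes $a,b$, put
$$G(t)=\log\frac{H_a(t)}{a+t}+L\log\frac{a+t}{b-t}.\tag{5}$$
In either case, define a function $P$ by
$$\gamma=\phi e^{G(t)},\qquad \gamma_*=\phi e^{G(0)},\qquad \frac{dP}{d\log\gamma}=2t,\qquad P(\gamma_*)=0 .$$
For $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$ let
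$$\Sigma=I+X\Gamma X^T,\qquad V=(X^TX+\Gamma^{-1})^{-1},\qquad \mu=VX^Ty .$$

**Proposition 3.** *The function $P$ is defined on an interval $(\gamma_{\min},\infty)$. It is nonnegative and convex in $\log\gamma$, with slope at most a constant $\tau$. The ELBO has a maximizer. The $\beta$-factors of its maximizers are the laws $\mathcal N(\mu,V)$ for which $\Gamma$ minimizes*
$$J(\Gamma)=y^T\Sigma^{-1}y+\log\det\Sigma+\sum_jP(\gamma_j).\tag{6}$$
*Maximizing over the layer factors replaces $\gamma_j$ by $\phi e^{G(t_j)}$, where*
$$(1+2t_j)\,\phi e^{G(t_j)}=\mu_j^2+V_{jj}.\tag{7}$$
*This update does not increase $J$, and every minimizer is a fixed point of it.*

Criteria of the form (6) are familiar from sparse Bayesian learning (Tipping, 2001; Wipf et al., 2011). What matters here is how $P$ depends on the layers. The behavior of the method is governed by $\gamma_*$ and by
$$\lambda^2=2\int_{t>0}\{-\log\phi-G(t)\}_+\,dt.\tag{8}$$
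This equals $P(1)$ if $\gamma_*<1$, and zero otherwise. For a periodic product with $\phi=1$,
$$\gamma_*=e^{-DL},\qquad\lambda^2=2IL.\tag{9}$$

## 4. Model Consistency

Write $\ell=\log(p/s)$. We use the following assumptions as $n\to\infty$.

- **(A1)** Model (1) holds, $p\ge n$, and $\|x_j\|=1$ for all $j$.
- **(A2)** $\beta^0$ has at most $s$ nonzero entries, where $1\le s\le p^{1-\kappa}$ for a fixed $\kappa\in(0,1)$.
- **(A3)** With $\bar s=\lceil s\log^4p\rceil$, we have $\delta:=\max_{|T|\le\bar s}\|X_T^TX_T-I\|\to0$.

Assumption (A3) holds for orthogonal designs. It holds with high probability for normalized Gaussian columns when $s\log^5p=o(n)$. No bound is placed on the size of the coefficients.

Let $\hat\Gamma$ be any minimizer of $J$. Our loss measures both the center and the spread of the variational posterior:
$$\mathcal L(\Gamma)=\mathbb E_q\|\beta-\beta^0\|^2=\|\mu-\beta^0\|^2+\operatorname{tr}V .$$
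Under (A1) and (A2), no estimator has squared error at most $(2-\varepsilon)s\ell$ with high probability. The standard argument is recalled at the end of the Appendix.

The next two theorems hold for any depth and scale, and for both representations.

**Theorem 2.** *Assume (A1) and (A2). Suppose that, for a fixed $\varepsilon>0$,*
$$(2+\varepsilon)\ell\le\lambda^2=O(\log p),\qquad p\gamma_*=o(s).\tag{10}$$

1. *With no further condition on the design, the variational posterior at $\hat\Gamma$ satisfies*
$$\mathbb E_q\|X(\beta-\beta^0)\|^2=O_P\Big(s\ell+\sum_j\log\{1+(\beta^0_j)^2\}\Big).$$
2. *Under (A3), every $\Gamma$ with $J(\Gamma)\le\min J+o_P(s\ell)$ satisfies*
$$\mathcal L(\Gamma)\le\sum_j\min\{(\beta_j^0)^2,\lambda^2\}+o_P(s\ell).$$
*The set $\hat S=\{j:|\mu_j|\ge1\}$ contains $o_P(s)$ zero coefficients, and it omits $o_P(s)$ of the coefficients with $|\beta_j^0|\ge(1+\varepsilon)\lambda$.*

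**Theorem 3.** *Assume (A1)–(A3), and fix $\varepsilon\in(0,1)$.*

1. *If $\lambda^2\le(2-\varepsilon)\ell$, then $\mathcal L(\hat\Gamma)\ge s\log^2p$ with high probability, for every $\beta^0$.*
2. *For some $\beta^0$, $\mathcal L(\hat\Gamma)\ge(1-\varepsilon)s\min(\lambda^2,\ell^{3/2})$ with high probability.*
3. *For every $y$, $\mathcal L(\hat\Gamma)\ge cp\min(\gamma_*,1/N)$.*

Together with Theorem 1, these bounds give the main result.

**Theorem 4.** *Assume (A1)–(A3), let the prior be periodic, and fix $\varepsilon\in(0,1)$.*

1. *Suppose that (H) holds and $1\le\phi\le p$. Let $L_\varepsilon$ be the least $L$ with $\lambda^2\ge(2+\varepsilon)\ell$. Then $L_\varepsilon\asymp\log p$, and at this depth*
$$\mathcal L(\hat\Gamma)\le\{2+\varepsilon+o_P(1)\}\,s\log(p/s).$$
*The exact posterior under the same prior satisfies, for every $y$,*
$$\mathbb E\big(\|\beta-\beta^0\|^2\mid y\big)\ge cp/\sqrt{\log p}.$$
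2. *Let $\phi=1$, without assuming (H). If $D\le0$, no sequence of depths gives $\mathcal L(\hat\Gamma)=O_P(s\ell)$. If $D>0$, the best constant over all depths is*
$$C_*=2\max(1,I/D).$$
*That is, some sequence of depths gives $\mathcal L(\hat\Gamma)\le(C_*+\varepsilon)s\ell$ with high probability. Every sequence gives $\mathcal L(\hat\Gamma)\ge(C_*-\varepsilon)s\ell$ with high probability for some $\beta^0$.*
3. *For the chain representation with $a\ge b$ and $\phi\ge1$, every sequence of depths gives $\mathcal L(\hat\Gamma)\ge s\log^2p$ with high probability.*

Thus, for equal shapes, the equivalent representations (2) and (3) lead to very different procedures. One is sharply minimax, and the other never attains the minimax rate. Part 1 includes $\phi=n$, which corresponds to unit scale when the columns have length $\sqrt n$.

The last theorem gives three separate extensions of part 1.

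**Theorem 5.** *Assume the conditions of Theorem 4(1).*

1. *(Unknown sparsity.) At depth $L$, let $\lambda_L$ be given by (8) and let $d_L=\sum_j\hat\gamma_j/(1+\hat\gamma_j)$. Choose the least $L$ such that*
$$\lambda_L^2\ge\max\Big\{2\kappa\log p,\ (2+2\varepsilon)\log\frac p{\max(d_L,1)}\Big\}.$$
*This rule does not use $s$, and it gives $\mathcal L(\hat\Gamma)\le\{2+3\varepsilon+o_P(1)\}s\ell$.*
2. *(Unknown variance.) Let the noise have a fixed unknown variance $\sigma_0^2$, and let $\|\beta^0\|_\infty\le p^{C}$. At depth $L_\varepsilon$, use $\beta_j\mid z_j,\sigma\sim\mathcal N(0,\sigma^2z_j)$, a fixed proper prior $\sigma^2\sim\mathcal{IG}(c_0,d_0)$, and an additional factor $q(\sigma^2)$. Any maximizer of the ELBO has loss at most $\{2+\varepsilon+o_P(1)\}\sigma_0^2s\ell$.*
3. *(Computation.) At depth $L_\varepsilon$, let $\tilde\beta$ have $O(s)$ nonzero entries and squared error $O_P(s\ell)$. Put $w=\tilde\beta+X^T(y-X\tilde\beta)$. Start from $\gamma_j=w_j^2$ if $|w_j|>\lambda$, and from $\gamma_j=\gamma_*$ otherwise. All iterates of (7) satisfy $J\le\min J+o_P(s\ell)$, and hence the upper bound in Theorem 4(1).*

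One admissible pilot keeps the $s$ largest entries of a Lasso with penalty of order $\sqrt{\log p}$ (Bickel et al., 2009). The rule in part 1 follows the step-up idea of Abramovich et al. (2006).

## 5. Examples

**Example 1 (iterated horseshoe).** With $a=b=1/2$, the local standard deviation is a product of $L$ half-Cauchy variables. The cases $L=1,2$ are the horseshoe and the horseshoe+. When $\phi=1$, the prior gives probability $1/2$ to $z>1$ at every depth. Theorem 4(1) applies nevertheless. By Proposition 2(2), it also applies when each squared half-Cauchy variable is kept as a single factor.

**Example 2 (explicit constants).** For $a=1$ the tilted law is generalized inverse Gaussian of index $1/2$, and $H_1(t)=1/2+t$. With $b=1$ and $\phi=1$,
$$D=\log2,\qquad t_*=1/4,\qquad\lambda^2=L\log(32/27).$$
The critical number of blocks is therefore $2\log(p/s)/\log(32/27)$.

**Example 3 (an exploding prior).** Take $a=1$, $1/2<b<1$ and $\phi=1$. Then $\Delta>0$, so the local variances grow exponentially with depth, in prior probability. The exact posterior has total variance at least $cp$ at every depth. Condition (H) still holds, and Theorem 4(1) applies. For $b\le1/2$ we have $D\le0$, and the variational method fails as well.

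## 6. Concluding Remarks

In a deep compound gamma hierarchy, the choice of variational factorization can determine whether the procedure is minimax. For the product representation, its effect is described by the explicit quantities $\lambda$ and $\gamma_*$, and it can supply all the shrinkage needed for the sharp constant.

The results are asymptotic, and they concern global or nearly global maximizers of the ELBO with fixed shapes. We make no claim about coordinate ascent from an arbitrary start, about shapes estimated by EM, or about the coverage of credible sets.

## 7. Appendix

We write $\beta$ for $\beta^0$ from Section 7.4 onward. Let $S$ be a set of size $s$ containing its support, and put
$$h=\mu-\beta^0,\qquad u=X^T\xi,\qquad\pi_j=\frac{\gamma_j}{1+\gamma_j},\qquad d=\sum_j\pi_j .$$
Let $\Pi_T$ be the projection onto the span of $X_T$. We use
$$Y:=y^T\Sigma^{-1}y=\min_v\Big\{\|y-Xv\|^2+\sum_jv_j^2/\gamma_j\Big\},\tag{11}$$
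where the minimum is attained at $\mu$.

Let $\Sigma_{-j}$ omit column $j$, and put $r_j=x_j^T\Sigma_{-j}^{-1}x_j\le1$ and $Q_j=x_j^T\Sigma_{-j}^{-1}y$. The Sherman–Morrison formula gives the identities of Tipping and Faul (2003):
$$Y+\log\det\Sigma=\log(1+\gamma_jr_j)-\frac{\gamma_jQ_j^2}{1+\gamma_jr_j}+\text{terms free of }\gamma_j,\tag{12}$$
$$V_{jj}=\frac{\gamma_j}{1+\gamma_jr_j}\ge\pi_j,\qquad\mu_j=V_{jj}Q_j=\gamma_jx_j^T(y-X\mu).\tag{13}$$

### 7.1 Proofs of Propositions 1 and 2

*Proposition 1.* The density of $\log Z^2$ is $\psi(x)\propto\exp(x/2-e^x/2)$, and $f=e^{-U}*\psi$. The tilted law is the conditional law of $z$ given $\log(zZ^2)=x$. Differentiating either factor of the convolution gives the first two identities in (4). The third identity and the bounds on $t$ follow.

Differentiating the tilted expectations gives
$$t'(x)=\tfrac12e^x\operatorname{Cov}\{U'(\log z),-z^{-1}\}>0,\qquad \frac d{dx}\mathbb Ez^{-1}=-\tfrac12e^x\operatorname{Var}(z^{-1})<0 .$$
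The covariance is positive because $U'$ is nondecreasing and nonconstant. Hence $g'>0$. Finally, $t$ vanishes at the mode of $f$. ∎

*Proposition 2(1).* Here $\Delta\ge0$ because $a\ge b$. For the gamma layer, (4) gives $\mathbb Ez=a+t$, so $H_a(t)<a+t$ by Jensen's inequality. Also $D=\log\{b/H_a(0)\}>0$.

The derivative of the tilted density integrates to zero. Together with $\mathbb Ez^{-2}\ge(\mathbb Ez^{-1})^2$, this gives
$$1=(a-\tfrac32)\mathbb Ez^{-1}+\tfrac12e^x\mathbb Ez^{-2}\ge\frac{a-1+t}{H_a(t)} .$$
Therefore $b-t_*=H_a(t_*)\ge a-1+t_*$, and $t_*\le1/2$.

*Proposition 2(2).* Here $\Delta=0$. By symmetry,
$$f'(0)=\int_0^\infty U'(r)e^{-U(r)}\{\psi(r)-\psi(-r)\}\,dr<0,$$
since $\psi(r)/\psi(-r)=e^{r-\sinh r}<1$. So the mode is negative and $D>0$.

Next take $e^x=2$, and pair the points $\log z=\pm r$ in the tilted expectation of $z^{-1}-1$. The positive contribution is $e^{2r-2\sinh r}<1$ times the size of the negative one. Hence $\mathbb Ez^{-1}<1$. By (4), $g(t)>0$ and $t<1/2$ at this point, so $t_*<1/2$. ∎

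### 7.2 Proof of Theorem 1

Let $F$ be the distribution function of $\sum_{k\le N}\log z_k$. Convolution and integration preserve log-concavity, so $\log F$ is concave.

If $\Delta=0$, the central limit theorem shows that its chord over $[0,\sqrt L]$ has slope at least $c/\sqrt L$. If $\Delta>0$, then $F(\Delta L)\to1/2$, while $F(0)\le e^{-cL}$ by Chernoff's bound. Its chord over $[0,\Delta L]$ then has slope at least $c$. Small values of $L$ only affect the constant. In both cases the slope of $\log F$ on $(-\infty,0]$ is at least $c\varpi$. Since $\phi\ge1$, the prior odds of $\{e^{-1}\le z_j\le1\}$ against $\{z_j<e^{-1}\}$ are at least $c\varpi$.

Fix the other local variances. By (12), the likelihood at any point of the first set is at least $2^{-1/2}$ times the likelihood at any point of the second. Thus
$$\mathbb P(z_j\ge e^{-1}\mid z_{-j},y)\ge c\varpi .$$
By (13), $\operatorname{Var}(\beta_j\mid z,y)\ge z_j/(1+z_j)$. This proves the first claim.

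By sequential coupling, the set $\{j:z_j\ge e^{-1}\}$ contains an independent Bernoulli$(c\varpi)$ sample $R$ of the indices. Put $\Lambda=c\varpi\lambda_{\min}(XX^T)$. The matrix Chernoff inequality (Tropp, 2012) gives $\lambda_{\min}(X_RX_R^T)\ge\Lambda/2$, except with probability at most $ne^{-\Lambda/8}$. Hence $\|\mathbb E(\Sigma^{-1}\mid y)\|\to0$, where $\Gamma=\operatorname{diag}(z_j)$. Since $y-X\mathbb E(\beta\mid y)=\mathbb E(\Sigma^{-1}\mid y)y$, the second claim follows. ∎

### 7.3 Proof of Proposition 3

Given $m=\mathbb E_q\beta_j^2$, the layer factors of coordinate $j$ minimize
$$\mathbb E_q(m/z+\log z)+2\,\mathrm{KL}(q\,\|\,\text{prior}).$$
Call the minimum $W(m)$. It is attained, because the integrand is continuous and bounded below, sublevel sets of the divergence are weakly compact, and product measures form a closed set. Put $\gamma=1/\mathbb E_qz^{-1}$ at a minimizer.

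In the product representation, each optimal factor is a tilted law as in Proposition 1, with $e^{x_k}=(m/\phi)\prod_{l\ne k}\mathbb Ez_l^{-1}$. Hence $e^{x_k}\mathbb Ez_k^{-1}=m/\gamma$ for every $k$. All layers therefore share one value of $t$, and
$$\gamma=\phi e^{G(t)},\qquad m=(1+2t)\gamma.\tag{14}$$

In the chain, put $e_k=\mathbb Ez_k$ and $e_{N+1}=\phi$. The variable $e_2z_1$ has a tilted $\mathcal G(a,1)$ law with $e^x=me_2$. So $e_1e_2=a+t$ and $\gamma=H_a(t)/e_2$. For $k\ge2$ the optimal factor is $\mathcal G(a+b,e_{k-1}+e_{k+1})$. Thus $e_ke_{k+1}$ alternates between $a+t$ and $b-t$, which gives (14) with $G$ as in (5).

In (14), both $m$ and $\gamma$ increase strictly with $t$. So $\gamma=\gamma(m)$ is unique and continuous. A heavy layer gives $2t\le\tau$, and hence $\gamma(m)\to\infty$ as $m\to\infty$. Applied to one block, this also shows that $t_*$ exists when $D>0$. The stated properties of $P$ follow.

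The function $W$ is concave with derivative $1/\gamma(m)$. So is $\min_\gamma\{m/\gamma+\log\gamma+P(\gamma)\}$, whose minimizer solves (14). The two functions therefore differ by a constant. Up to a constant, minus twice the ELBO, optimized over the layers, is
$$\min_\Gamma\Big[\mathbb E_q\|y-X\beta\|^2+2\mathbb E_q\log q(\beta)+\sum_j\{\mathbb E_q\beta_j^2/\gamma_j+\log\gamma_j+P(\gamma_j)\}\Big].$$
Minimizing the bracket over $q(\beta)$ gives $\mathcal N(\mu,V)$ and the value $J(\Gamma)$ plus a constant. Alternating the two minimizations gives (7).

It remains to see that $J$ attains its minimum. We have $P\to\infty$ as $|\log\gamma|\to\infty$. If $\gamma_{\min}>0$, then $t\to-1/2$ there, by letting $m\to0$ in (14). The derivative $\partial J/\partial\log\gamma_j=1+2t_j-(\mu_j^2+V_{jj})/\gamma_j$ is then negative at that boundary. So the minimum is attained in the interior. ∎

We record two consequences. By (7), every minimizer satisfies
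$$\mu_j^2\le(1+\tau)\gamma_j .\tag{15}$$
Also, since the list of layers is finite, there is a fixed $\bar t>0$ such that
$$G'(t)\asymp N\qquad(|t|\le\bar t).\tag{16}$$

### 7.4 Three lemmas

The first lemma compares (11) with subset selection. It is an independent-sampling analogue of a determinantal identity used by Dereziński et al. (2020).

**Lemma 1.** *Let $R$ contain each index $j$ independently with probability $\pi_j$. For every $y$, $Y\ge\mathbb E_R\|(I-\Pi_R)y\|^2$.*

*Proof.* Extend (11) to $\gamma_j\in[0,\infty]$. With the other variances fixed, it has the form
$$Y(\gamma_j)=Y(0)-\frac{\gamma_jQ^2}{1+\gamma_jr},\qquad 0\le r\le1,$$
with $Q=0$ if $r=0$. Since $\gamma_jr/(1+\gamma_jr)\le\pi_j$, we get $Y(\gamma_j)\ge(1-\pi_j)Y(0)+\pi_jY(\infty)$. Apply this to each coordinate in turn. ∎

**Lemma 2.** *As $\lambda\to\infty$, uniformly in $N$, $\phi$ and $\gamma$,*
$$P(\gamma)\ge(1-o(1))\lambda^2\frac\gamma{1+\gamma}-e\lambda^2\gamma_* .$$

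*Proof.* The claim is trivial for $\gamma\le e\gamma_*$. For $\gamma\ge\lambda^{-2}$, the slope bound gives $P(\gamma)\ge\lambda^2-\tau\log\lambda^2$.

For the remaining values put $v=\log(\gamma/\gamma_*)\ge1$ and $v_0=\log(1/\gamma_*)\ge\lambda^2/\tau$. By (16) and the slope bound, $P\asymp\min(v,v^2/N)$ for $v\ge0$. Hence $P(\gamma)\ge c\lambda^2(v/v_0)^2$. If $v\ge v_0/2$, this exceeds $\lambda^2\gamma$ because $\gamma<\lambda^{-2}$. Otherwise it does so because $\gamma\le e^{-v_0/2}\le c/v_0^2$. ∎

**Lemma 3.** *Fix $\eta>0$. With high probability, $\|\xi\|^2\le2n$, $\|u\|_\infty\le2\sqrt{\log p}$, and*
$$\|\Pi_{T\cup S}\xi\|^2\le(2+2\eta)|T|\log(p/K)+C(K+s\sqrt\ell)\tag{17}$$
*for all sets $T$ and all $K\in[s,p^{1-\kappa/2}]$.*

*Proof.* The first two bounds are standard. A $\chi^2_\nu$ variable exceeds $(2+\eta)x+(1+1/\eta)\nu$ with probability at most $e^{-x}$ (Laurent and Massart, 2000). For $|T|=k$, take $x=\log\binom pk+k+\sqrt\ell$ and sum over $T$. Then use $\log\binom pk\le k\log(ep/k)\le k\log(ep/K)+K$. ∎

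We work on this event, with $\eta$ small in terms of $\varepsilon$. Unless another value is named, $K=s$.

Put $\Phi(\gamma)=\log(1+\gamma)+P(\gamma)$. Its slope in $\log\gamma$ is at most $1+\tau$. When $\lambda>0$, it increases on $[1,\infty)$ and $\Phi(1)=\lambda^2+\log2$. By Hadamard's inequality,
$$J(\Gamma)\le Y+\sum_j\Phi(\gamma_j).\tag{18}$$

### 7.5 Proof of Theorem 2

*Part 1.* Take $\gamma_j=1+\beta_j^2$ on $S$ and $\gamma_j=\gamma_*$ elsewhere. By (11) and (18),
$$\min J\le\|\xi\|^2+C\Big\{s\ell+\sum_j\log(1+\beta_j^2)\Big\}.$$
For the reverse bound put $\xi'=\xi/(1-\eta)$. Then
$$Y-\|\xi\|^2\ge\eta\|Xh\|^2+(1-\eta)\Big\{\|X\beta+\xi'-X\mu\|^2+\sum_j\mu_j^2/\gamma_j-\|\xi'\|^2\Big\}.$$
By Lemma 1 for the response $X\beta+\xi'$, the expression in braces is at least $-\mathbb E_R\|\Pi_{R\cup S}\xi'\|^2$. Lemmas 2 and 3 now give
$$J(\Gamma)-\|\xi\|^2\ge\eta\|Xh\|^2+c\ell d-o(s\ell).$$
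Finally, $\operatorname{tr}(XVX^T)=\sum_j(1-V_{jj}/\gamma_j)\le d$ by (13). This proves part 1.

*Part 2.* Define $\omega(x)=x^2$ for $|x|\le\lambda$ and $\omega(x)=\Phi(x^2)$ otherwise. Put $\Omega=\sum_j\omega(\beta_j)$.

Take $\gamma_j=\beta_j^2$ where $|\beta_j|>\lambda$, and $\gamma_j=\gamma_*$ elsewhere. In (11) use $v_j=\beta_j1\{|\beta_j|>\lambda\}$. Since $\|u_S\|^2\le Cs\sqrt\ell$, (18) gives
$$\min J\le\|\xi\|^2+\Omega+p\gamma_*+o(s\ell).\tag{19}$$

**Step 1: the effective dimension.** We prove a slightly more general claim for later use. Let $s\le K\le p^{1-\kappa/2}$, $(2+\varepsilon)\log(p/K)\le\lambda^2=O(\log p)$ and $p\gamma_*\le K$. Then
$$J(\Gamma)\le\|\xi\|^2+\Omega+K\log p\quad\Longrightarrow\quad d\le CK.\tag{20}$$

Order the $\gamma_j$, and separately the $\beta_j^2$, decreasingly. For $k\le s$, let $T$ index the $k-1$ largest variances. The vector $\beta-\mu_T$ is $2s$-sparse and has squared norm at least $\beta^2_{(k)}$. Moreover,
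$$X(\beta-\mu_T)=(y-X\mu)-\xi+X\mu_{T^c},\qquad\|X\mu_{T^c}\|^2\le p\gamma_{(k)}Y .$$
With $\bar Y=1+Y+\|\xi\|^2$, this gives $\beta_{(k)}^2\le12p\bar Y\max(1,\gamma_{(k)})$. By the slope bound, $\omega(\beta_{(k)})\le\Phi(\gamma_{(k)})+C\log(p\bar Y)$.

By (A3), every set $T$ of size $s$ satisfies
$$\log\det\Sigma\ge\sum_{j\in T}\log(1+\gamma_j)-s.\tag{21}$$
Apply this to the set $T_0$ of the $s$ largest variances. The hypothesis of (20) yields
$$Y+\sum_{j\notin T_0}P(\gamma_j)\le\|\xi\|^2+K\log p+Cs\log(p\bar Y).$$
This forces $\bar Y\le Cp$, so the right side is at most $\|\xi\|^2+CK\log p$. By Lemmas 1–3, the left side is at least
$$\|\xi\|^2-(2+2\eta)d\log(p/K)+(1-o(1))\lambda^2(d-s)-CK\log p .$$
Since $\log(p/K)\asymp\log p$, (20) follows.

**Step 2: separating the coordinates.** Let $J(\Gamma)\le\|\xi\|^2+\Omega+o(s\ell)$, so that $d\le Cs$. Put $A=S\cup\{j:\gamma_j>1/\ell\}$ and $B=A^c$. Then $|A|\le Cs\ell\le\bar s$.

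For any index set $B$, sorting its variances into groups of size $\bar s$ gives
$$\|X_B\Gamma_BX_B^T\|\le2\max_{j\in B}\gamma_j+2\bar s^{-1}\sum_{j\in B}\gamma_j.\tag{22}$$
Here the right side is at most $\theta^2$, for a deterministic $\theta\to0$. By the Schur complement formula, $V_{AA}\preceq(\Gamma_A^{-1}+I/2)^{-1}$. Also $V_{jj}\le\gamma_j$ on $B$. Hence $\operatorname{tr}V\le2d=O(s)$.

Furthermore,
$$\|Xh\|^2\ge(1-\theta)\|X_Ah_A\|^2-\theta^{-1}\|X_B\mu_B\|^2\ge(1-\theta)(1-\delta)\|h_A\|^2-\theta\sum_{j\in B}\mu_j^2/\gamma_j .$$
On $S$ we use (21) and $2|u_jh_j|\le\ell^{-1/4}h_j^2+\ell^{1/4}u_j^2$. For some $\vartheta=1-o(1)$, we obtain
$$\begin{aligned}J(\Gamma)-\|\xi\|^2-\Omega\ \ge\ &\sum_{j\in S}\Big\{\vartheta h_j^2+\frac{\mu_j^2}{\gamma_j}+\Phi(\gamma_j)-\omega(\beta_j)\Big\}\\&+\sum_{j\notin S}\Big\{\vartheta\frac{\mu_j^2}{\pi_j}-2u_j\mu_j+P(\gamma_j)\Big\}-o(s\ell).\end{aligned}\tag{23}$$

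**Step 3: the coordinates outside $S$.** The weights $\pi_j$ lie in $[0,1]$ and have total $O(s)$. For a given total, $\sum_{j\notin S}\pi_ju_j^2$ is largest when the weights sit on the largest $u_j^2$. By (A3) and (17), with linear interpolation between integer totals,
$$\sum_{j\notin S}\pi_ju_j^2\le(1+\delta)(2+2\eta)\ell\sum_{j\notin S}\pi_j+o(s\ell).$$
Now use $2u_j\mu_j\le(\vartheta-\eta)\mu_j^2/\pi_j+\pi_ju_j^2/(\vartheta-\eta)$ and Lemma 2. The second sum in (23) is at least
$$c\sum_{j\notin S}\{\mu_j^2/\pi_j+P(\gamma_j)\}-o(s\ell).$$

**Step 4: the coordinates in $S$.** Suppose $|\mu_j|\ge1$. The slope bound and the inequality $x-(1+\tau)\log x\ge-C$ give
$$\mu_j^2/\gamma_j+\Phi(\gamma_j)\ge\Phi(\mu_j^2)-C\ge\lambda^2-C .$$
If $|\beta_j|>\lambda$, then also $\Phi(\mu_j^2)\ge\Phi(\beta_j^2)-C\log(1+|h_j|)$, because $|\beta_j|\le|\mu_j|(1+|h_j|)$. So the $j$th term of (23) is at least $h_j^2/2+(\lambda^2-\beta_j^2)_+-C$.

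Suppose instead that $|\mu_j|<1$. Then the $j$th term is at least
$$\vartheta(|\beta_j|-1)_+^2-\omega(\beta_j)\ge\tfrac12(\beta_j^2-\lambda^2)_+-o(\ell).$$

Steps 3 and 4, together with (19), show that
$$\min J=\|\xi\|^2+\Omega+o(s\ell)\tag{24}$$
and
$$\sum_{j\notin S}\Big\{\frac{\mu_j^2}{\pi_j}+P(\gamma_j)\Big\}+\sum_{S\cap\hat S}\{h_j^2+(\lambda^2-\beta_j^2)_+\}+\sum_{S\setminus\hat S}(\beta_j^2-\lambda^2)_+=o(s\ell).\tag{25}$$
Therefore
$$\|h\|^2=\sum_{S\setminus\hat S}\beta_j^2+o(s\ell)\le\sum_j\min(\beta_j^2,\lambda^2)+o(s\ell).$$
Each $j\in\hat S\setminus S$ contributes at least $1/\gamma_j+P(\gamma_j)\ge\lambda^2-C$ to (25). The other selection errors in the theorem each contribute at least $c\lambda^2$. This proves the statements about $\hat S$. ∎

On the event of Lemma 3 this proof is deterministic. It therefore applies simultaneously to all priors that satisfy (10) uniformly.

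### 7.6 Proof of Theorem 3

We first show that if $\mathcal L(\hat\Gamma)\le M$, where $s\le M\le s\log^2p$, then
$$\|X_T^TXh-h_T\|=o(\sqrt M)\qquad\text{for all }|T|\le\bar s/2.\tag{26}$$
By (13), $d\le M$. Put $A=S\cup\{j:\gamma_j>1\}$ and $B=A^c$. Then $|A|\le3M$ and $\sum_B\gamma_j\le2M$, and the norm in (22) is at most 3. Since $\mu_j=\gamma_j(u_j-x_j^TXh)$, the Cauchy–Schwarz inequality gives
$$\|h\|_1\le CM\sqrt{\log p}+C\sqrt M\,\|Xh\|.$$
Sorting the entries of $h$ into groups of size $\lfloor\bar s/2\rfloor$ gives the usual consequences of (A3):
$$\|Xh\|\le C\big(\|h\|+\|h\|_1/\sqrt{\bar s}\big),\qquad\|X_T^TXh-h_T\|\le C\delta\big(\|h\|+\|h\|_1/\sqrt{\bar s}\big).$$
As $M\log p=o(\bar s)$, these inequalities prove (26).

*Part 1.* Take $k=\lceil s\log^3p\rceil$ disjoint groups of $\lfloor p/k\rfloor$ indices. The $u_j$ are standard normal with correlations at most $\delta$, and $\log(p/k)\sim\ell$. By Slepian's inequality, any given group contains an index with $u_j^2\ge(2-\varepsilon/2)\ell$, with probability tending to one. By Markov's inequality, with high probability there is a set $T$ of $\lceil k/2\rceil$ such indices.

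Suppose that $\mathcal L(\hat\Gamma)\le M=s\log^2p$. At most $2M\sqrt\ell=o(k)$ indices have $\gamma_j>\ell^{-1/2}$. By (26), at most $4M=o(k)$ indices in $T$ have $|x_j^TXh|>1$. Choose $j\in T$ with neither property. By (13), $|Q_j|\ge|u_j|-1$. By (12), replacing $\gamma_j$ by $\ell$ changes $J$ by at most
$$\log(1+\ell)-Q_j^2\Big(\frac\ell{1+\ell}-\ell^{-1/2}\Big)+\lambda^2+\tau\log\ell<0 .$$
This contradicts minimality.

*Part 2.* By part 1 we may assume $\lambda^2\ge\ell$. If $\gamma_j\le1$, then $\mu_j^2\le1+\tau$ by (15). If $\gamma_j>1$, comparison with $\gamma_*$ in (12) gives
$$\lambda^2\le P(\gamma_j)\le\frac{\gamma_jQ_j^2}{1+\gamma_jr_j}=\mu_j^2(r_j+1/\gamma_j)\le\mu_j^2+1+\tau .$$
Take $\beta_j=(1-\eta)\lambda$ on $S$. In either case $|h_j|\ge\eta\lambda/2$ for $j\in S$. This proves the claim when $\lambda^2>\log^2p$.

Otherwise, we may suppose that $\mathcal L(\hat\Gamma)\le M=s\lambda^2$. For $j\in S$ with $\gamma_j>1$, (13) and (15) give $u_j-x_j^TXh=\mu_j/\gamma_j=O(1)$. By (26), the sum of $h_j^2$ over these indices is $o(s\lambda^2)$, so there are $o(s)$ of them. Each remaining index of $S$ contributes $\{(1-\eta)\lambda-O(1)\}^2$ to the loss.

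*Part 3.* By (7) and (13), $1+2t_j\ge1/(1+\gamma_j)$, so $t_j\ge-\gamma_j/2$. If $\gamma_j\le c/N$ with $c$ small, then (16) gives $\log(\gamma_j/\gamma_*)\ge-1$. Hence $\gamma_j\ge c\min(\gamma_*,1/N)$ for every $j$. Now use $V_{jj}\ge\pi_j$. ∎

### 7.7 Proof of Theorem 4

*Part 1.* By (8), $\lambda^2=2\int_0^{t_*}(-\log\phi-L\bar g)_+\,dt$. This is nondecreasing in $L$, with increments at most $2I$, and it lies between $2IL-\log\phi$ and $2IL$. Hence $L_\varepsilon\asymp\log p$, and $\lambda^2=(2+\varepsilon)\ell+O(1)$ at that depth.

When $\lambda>0$, the integrand is at most $\log(1/\gamma_*)$. Since $t_*\le1/2$,
$$\gamma_*\le e^{-\lambda^2}.\tag{27}$$
Thus (10) holds. Apply Theorems 1 and 2.

*Part 2.* If $D\le0$, then $\lambda=0$, and Theorem 3(1) applies. If $D>0$, take $L=\lceil(1+\eta)\ell/\min(I,D)\rceil$ with $\eta$ small. By (9), Theorem 2 gives the upper bound.

For the lower bound, pass to subsequences on which one of the following holds.

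- If $IL<(1-\eta)\ell$, use Theorem 3(1).
- If $DL<(1-\eta)\ell$, then $p\min(\gamma_*,1/N)\gg s\ell$, and Theorem 3(3) applies.
- Otherwise $\lambda^2\ge(1-\eta)C_*\ell$, and Theorem 3(2) applies.

*Part 3.* By (5), $G(t)\ge\log\{H_a(0)/(a+b)\}$ for $0\le t<b$. Hence $\lambda^2=O(1)$, and Theorem 3(1) applies. ∎

### 7.8 Proof of Theorem 5

*Part 1.* Let $\hat\lambda$ be the selected value. The rule is satisfied once $\lambda_L^2\ge(2+2\varepsilon)\log p$, so $\hat\lambda^2=O(\log p)$.

Suppose that $\hat\lambda^2<(2+\varepsilon)\ell$, and define $K$ by $\hat\lambda^2=(2+\varepsilon)\log(p/K)$. Then $s<K\le p^{1-\kappa/2}$. By (19), (20) and (27), the selected fit has $d\le CK$, which contradicts the rule. So $\hat\lambda^2\ge(2+\varepsilon)\ell$, and Theorem 2(2) holds at the selected depth.

Let $L_1$ be the least depth with $\lambda_{L_1}^2\ge(2+3\varepsilon)\ell$. If the selected depth is at most $L_1$, we are done. Otherwise the rule fails at $L_1$, so $d_{L_1}=o(s)$. By (15), $|\hat S|=o(s)$ at that depth. Then (25) at depth $L_1$ gives
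$$\sum_j\min(\beta_j^2,\hat\lambda^2)\le s\lambda_{L_1}^2+o(s\ell),$$
which proves the claim.

*Part 2.* By rescaling, take $\sigma_0=1$. Put $n'=n+2c_0$ and $\rho=\mathbb E_q\sigma^{-2}$. For given $\rho$, optimizing $q(\sigma^2)$ contributes $-(n'+p)\log\rho$, by a change of scale, and optimizing $q(\beta)$ contributes $p\log\rho$. The reduction of Section 7.3 therefore gives the criterion
$$\rho(Y+2d_0)-n'\log\rho+\log\det\Sigma+\sum_jP(\gamma_j).$$
At a minimizer, $\hat\rho=n'/(Y+2d_0)$, and $\hat\Gamma$ minimizes $J$ for the response $\hat\rho^{1/2}y$. It suffices to show that $\hat\rho\to1$ in probability. The noise $\hat\rho^{1/2}\xi$ then satisfies Lemma 3 with slightly larger constants, and the deterministic proof of Theorem 2 applies.

Let $f_\Gamma$ be the marginal density of $y$ given $\Gamma$, and let $f_0$ be its true density. By Stirling's formula,
$$E(\Gamma):=-2\log\frac{f_\Gamma(y)}{f_0(y)}=n'\log\frac{Y+2d_0}{n'}+n'-\|\xi\|^2+\log\det\Sigma+O(\log n),\tag{28}$$
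where the remainder does not depend on $\Gamma$. So $\hat\Gamma$ minimizes $E+\sum_jP(\gamma_j)$. The comparison point of Theorem 2(1), with $\log x\le x-1$, shows that the minimum is at most $Cs\log p$.

Consider matrices $\Gamma'$ with diagonal entries in $\{0\}\cup\{\ell e^i:i=0,1,\dots\}$. Give them product weights $\mathsf w(\Gamma')$, with mass $1-s/p$ at zero and mass $s/\{p(i+1)(i+2)\}$ at $\ell e^i$. By Markov's inequality applied to $\sum\mathsf w(\Gamma')f_{\Gamma'}/f_0$, with high probability
$$E(\Gamma')\ge2\log\mathsf w(\Gamma')-2\log p\qquad\text{for all }\Gamma'.$$

Round $\Gamma$ randomly to this grid. If $\gamma_j>\ell$, round it up. Otherwise replace it by $\ell$ with probability $\pi_j(1+1/\ell)$, and by zero with the remaining probability. As in Lemma 1, the expected value of $Y$ does not increase. The expected increase of $\log\det\Sigma$ is $O(d\log\ell)$. For $\gamma>1$, convexity and $\log(1/\gamma_*)=O(\log p)$ give $P(\gamma)\ge\lambda^2+c\log\gamma$, so the terms $\log(i+2)$ are $o(P(\gamma))$. Jensen's inequality now yields
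$$E(\Gamma)\ge-(2+o(1))\ell d-o(1)\sum_jP(\gamma_j)-Cs\log p .$$

By Lemma 2, $d=O(s)$ at $\hat\Gamma$. Lemmas 1 and 3 then give $Y\ge\|\xi\|^2-O(s\ell)$. Also $E(\hat\Gamma)\le Cs\log p=o(n)$, so (28) gives $Y\le(1+o_P(1))n$. Hence $\hat\rho\to1$.

*Part 3.* We have $w=\beta+u+\zeta$, where $\zeta=(I-X^TX)(\tilde\beta-\beta)$. By (A3), $\|\zeta_T\|^2=o_P(s\ell)$ uniformly over $|T|\le\bar s/2$.

Let $R=\{j:|w_j|>\lambda\}$. For $T\subset R\setminus S$ with $|T|\le\bar s/2$, (17) gives
$$\lambda\sqrt{|T|}\le\sqrt{(2+3\eta)\ell|T|}+o_P(\sqrt{s\ell}).$$
Thus $|R\setminus S|=o_P(s)$, and consequently $\|u_{R\cup S}\|^2$ and $\|(w-\beta)_{R\cup S}\|^2$ are $o_P(s\ell)$. Using $v=w_R$ in (11) and (18), the starting point satisfies
$$J\le\|\xi\|^2+\sum_{j\in R\cup S}\omega(w_j)+o_P(s\ell).$$
Since $|\omega(x)-\omega(x')|\le2\lambda|x-x'|+C\log\lambda$, the sum is $\Omega+o_P(s\ell)$. The claim follows from (24) and the monotonicity in Proposition 3. ∎

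### 7.9 The minimax lower bound

We recall the independent-block argument; see Su and Candès (2016). Take $s$ groups of $\lfloor p/s\rfloor$ indices. Independently in each group, place one coefficient of squared size $(2-\varepsilon/2)\ell$ uniformly at random.

Suppose the other groups are revealed. The log likelihood ratio of the true position against an empty group is normal, with mean $(1-\varepsilon/4)\ell$ and variance $O(\ell)$. It exceeds $(1-\varepsilon/8)\ell$ with probability $o(1)$. So any guess of the position is correct with probability at most $o(1)+2e^{-\varepsilon\ell/8}$, and the Bayes risk is $(2-\varepsilon/2-o(1))s\ell$.

Projecting an estimator onto the ball of radius $\sqrt{2s\ell}$ does not increase its error here, and makes its squared error $O(s\ell)$. Hence no estimator has squared error at most $(2-\varepsilon)s\ell$ with high probability. ∎
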